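# Near-Best Product-Convolution Expansions from an Optimal Number of Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** A product-convolution expansion of order $m$ writes an operator on $N$ pixels as a sum of $m$ convolutions, each preceded by a point-wise multiplication. The best expansion in Frobenius norm comes from a singular value decomposition of the matrix of impulse responses. This matrix is not available when the operator can only be applied to vectors. We show that, for any real operator on a periodic grid, $O(m/\varepsilon)$ adaptively chosen products with the operator and its adjoint are enough. With probability $0.9$, they yield an expansion of order at most $m$ whose squared Frobenius error is within a factor $1+\varepsilon$ of the best one. No smoothness, locality or incoherence is assumed. The remaining cost is $O(m^3N+(m/\varepsilon)^2N\log N)$ operations in exact arithmetic. A matching lower bound shows that the optimal number of products is $\Theta(\min(m/\varepsilon,N))$. We also show that no bound independent of $N$ is possible without the adjoint, without randomness, or in spectral norm.

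## 1 Introduction

Many large linear operators are known only through a code that applies them to a vector. Examples include Hessians of inverse problems, Schur complements and simulated optical systems. Each application is expensive, so one would like to build a compact surrogate from a few of them. The randomized singular value decomposition (SVD) [16] does this for operators of low numerical rank. The aim of this paper is to obtain a counterpart for space varying convolutions, which usually have full rank.

**Product-convolution expansions.** Let $G$ act on functions defined on a periodic grid $\Omega$ of $N$ pixels. An expansion of order at most $m$ is an operator of the form

$$Hf=\sum_{i=1}^m u_i\star(v_i\odot f), \tag{1.1}$$

where $\star$ is the convolution and $\odot$ the point-wise product. It can be applied in $O(mN\log N)$ operations. Escande and Weiss [14] showed that, when the filters $u_i$ are smooth, it can also be converted into a sparse wavelet matrix in quasi-linear time.

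Their algorithm takes the expansion as an input, so one must first find it. Let $S$ be the matrix whose column $y$ is the recentered impulse response of $G$ at $y$. The best expansion in Frobenius norm is given by the truncated SVD of $S$ [13], and [14, Section 3.3.3] proposes a randomized SVD under the assumption that $S$ can be applied to vectors. A code for $G$ does not provide this. For instance, one row of $S$ is the diagonal of $G$.

**Approximation from matrix-vector products.** Several methods work with $G$ itself.

- Scattered impulse responses can be interpolated when they vary smoothly [7]. Alger et al. [1], whose work is the closest to this one, choose the locations adaptively, using random products with the adjoint as an error indicator. They bound the error by the local failure of translation invariance and do not compare it with that of the best expansion. Hu et al. [17] combine impulse responses with responses to sinusoids.
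- If the filters or the multipliers are prescribed, the problem is linear. It is then covered by matrix probing [10] and by row-wise regression [3, 15].
- The case $m=1$ with random inputs is a blind deconvolution problem, treated in [4] under assumptions on the filter.
- Amsel et al. [2] approximate from any finite family $\mathcal F$ with $\widetilde O(\sqrt{\log\#\mathcal F})$ products at fixed accuracy. Applied to a net of expansions (1.1), this gives $\widetilde O(\sqrt{mN})$ products, with an additive error and a search over the net. It is the best earlier bound we know for arbitrary $G$.

**The contribution.** We determine the number of products needed to compute a near-best expansion in Frobenius norm, up to a universal constant. For a factor $1+\varepsilon$ and a constant probability of success, it is

$$\Theta\big(\min(m/\varepsilon,\,N)\big).$$

The upper bound holds for every real operator and is attained by an algorithm whose cost is quasi-linear in $N$. At fixed accuracy, learning both the filters and the multipliers therefore takes $O(m)$ products, as does a randomized SVD of rank $m$. Combined with [14], this gives a wavelet representation in factored form for an operator known only as a black box. The results are theoretical: the constants are large and we report no numerical experiments.

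## 2 Preliminaries

We let $\Omega=(\mathbb Z/2^J\mathbb Z)^d$ and $N=\#\Omega\ge2$, and we identify $\mathbb R^\Omega$ with $\mathbb R^N$. The Dirac mass at $y$ is $\delta_y$, and $\tau_yf=f(\cdot-y)$.

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. We write $A^*$ for the transpose of $A$ and $[A]_m$ for its SVD truncated at rank $m$. The notation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$.

### 2.1 Impulse responses

For an $N\times N$ matrix $G$, let $\mathcal S(G)$ be the matrix with columns $\tau_{-y}G\delta_y$. The map $\mathcal S$ permutes the entries, so it is an isometry for the Frobenius norm. Moreover $\mathcal S^{-1}(uv^*)f=u\star(v\odot f)$. Hence $H$ has the form (1.1) if and only if $\operatorname{rank}\mathcal S(H)\le m$. We call this rank the *order* of $H$.

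Throughout, $S=\mathcal S(G)$ has columns $s_y$, and

$$e_m=e_m(G)=\min_{\operatorname{order}(H)\le m}\|G-H\|_F=\|S-[S]_m\|_F .$$

For a subspace $\mathcal U\subset\mathbb R^N$ with orthogonal projector $P_{\mathcal U}$, we set

$$\rho_y(\mathcal U)=\|s_y-P_{\mathcal U}s_y\|^2,\qquad \rho(\mathcal U)=\sum_y\rho_y(\mathcal U),\qquad \pi_y(\mathcal U)=\frac{\rho_y(\mathcal U)}{\rho(\mathcal U)},$$

where $\pi$ is defined when $\rho(\mathcal U)>0$.

### 2.2 Gaussian matrices

A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. If $\Gamma\in\mathbb R^{N\times q}$ is standard Gaussian and $A$ is fixed, then [16, Proposition 10.1]

$$\mathbb E\|\Gamma^*A\|\le\|A\|_F+\sqrt q\,\|A\|. \tag{2.1}$$

In particular, a standard Gaussian $a\times b$ matrix has expected norm at most $\sqrt a+\sqrt b$.

Suppose that $A$ is $N\times N$, that $q\ge4$ is even, and that $P$ is an orthonormal basis of the range of $A\Gamma$. Then

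$$\mathbb E\|A-PP^*A\|\le 9\|A\|_F/\sqrt q. \tag{2.2}$$

For $q\le N$, this follows from [16, Theorem 10.6] with target rank and oversampling both equal to $q/2$. For $q>N$, the left-hand side is zero.

## 3 Main results

### 3.1 Assumptions

**Assumption 3.1 (Access to the operator).**

- The matrix $G\in\mathbb R^{N\times N}$ is arbitrary, $1\le m\le N$ and $0<\varepsilon\le1$.
- A *query* is a product $Gf$ or $G^*f$. The vector $f$ may depend on earlier answers.
- Arithmetic is exact. The SVD of an $a\times N$ matrix with $a\le N$ is counted as $O(a^2N)$ operations.

### 3.2 The algorithm and its guarantees

One query with $\delta_y$ gives the impulse response $s_y$. Queries with the adjoint give a little information on all the impulse responses at once. Indeed, if $\Gamma$ is standard Gaussian and $\Gamma^{(y)}=\tau_{-y}\Gamma$, then column $y$ of $\Gamma^*G$ equals $\Gamma^{(y)*}s_y$. For any known subspace $\mathcal U$, we can therefore compute

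$$\hat\rho_y(\mathcal U)=\min_{u\in\mathcal U}\|\Gamma^{(y)*}(s_y-u)\|^2 \tag{3.1}$$

and a minimizer $\hat s_y(\mathcal U)$ without further queries. We define $\hat\rho=\sum_y\hat\rho_y$ and $\hat\pi_y=\hat\rho_y/\hat\rho$.

---

**Algorithm 1.** Product-convolution expansion from matrix-vector products

Set $L=576$, $k=12Lm$, $n=\lceil C_0m/\varepsilon\rceil$ and $q=2(n+k)$, where $C_0$ is a large universal constant. Draw independent standard Gaussian matrices $\Gamma_1,\Gamma_2\in\mathbb R^{N\times9k}$ and $\Gamma_3,\Gamma_4\in\mathbb R^{N\times q}$.

1. **Selection.** Query $G^*\Gamma_1$ and set $\mathcal U=\{0\}$. Using $\Gamma_1$ in (3.1), repeat the following $k$ times, stopping early if $\hat\rho(\mathcal U)=0$: draw $y$ from $\hat\pi(\mathcal U)$, query $s_y$, and replace $\mathcal U$ by $\mathcal U+\mathbb Rs_y$.

2. **Enrichment.** Query $G^*\Gamma_2$ and now use $\Gamma_2$ in (3.1). Let $H_0$ be the operator with impulse responses $\hat s_y(\mathcal U)$. Draw $n$ independent locations from $\hat\pi(\mathcal U)$, or none if $\hat\rho(\mathcal U)=0$, and query their impulse responses. Let $Q$ be an orthonormal basis of the span of $\mathcal U$ and these responses.

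3. **Estimation.** Let $R=G-H_0$. Compute an orthonormal basis $P$ of the range of $R\Gamma_3$. Then compute $P^*R$ and $\Gamma_4^*R_1$, where $R_1=R-PP^*R$. Define, without assembling it,
$$\widetilde G=H_0+PP^*R+\tfrac1q\Gamma_4\Gamma_4^*R_1,$$
and compute $\widetilde B=Q^*\mathcal S(\widetilde G)$.

4. **Truncation.** Return $H=\mathcal S^{-1}(Q[\widetilde B]_m)$ in the form (1.1).

---

**Theorem 3.1.** *Under Assumption 3.1, Algorithm 1 makes $O(m/\varepsilon)$ queries and $O(m^3N+(m/\varepsilon)^2N\log N)$ other operations. It returns an expansion $H$ of order at most $m$ which, with probability at least $0.9$, satisfies*

$$\|G-H\|_F^2\le(1+\varepsilon)\,e_m(G)^2. \tag{3.2}$$

*If $G$ has order at most $m$, then $H=G$ almost surely.*

*Remark 3.1.* The proofs of (3.2) and of the query count use only that the $\tau_y$ are known orthogonal matrices. They therefore apply to convolutions on any finite group. With diagonal $\tau_y$, they apply to entry-wise products of a known sign matrix with a matrix of rank $m$. Only the operation count relies on the fast Fourier transform (FFT).

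### 3.3 Optimality

Reading $G$ column by column takes $N$ queries, so $O(\min(m/\varepsilon,N))$ queries always suffice. The next result shows that this cannot be improved, even if the output may have a larger order. In both theorems below, $c>0$ is universal, and the algorithms make at most $p\ge1$ queries and have unlimited computing time.

**Theorem 3.2.** *Suppose that, for every $G$, a randomized algorithm returns with probability at least $1/2$ an expansion of order at most $\max(m,\varepsilon N)$ satisfying (3.2). Then $p\ge c\min(m/\varepsilon,N)$.*

*Remark 3.2.* With products by $S$ and $S^*$, the problem would be an ordinary low-rank approximation, for which $\widetilde O(m/\varepsilon^{1/3})$ products suffice [5]. Having access only to $G$ and $G^*$ thus changes the exponent of $\varepsilon$, but not that of $m$.

The adjoint, the randomness and the choice of norm all matter for the independence of $N$. Note that any relative error guarantee forces exact recovery when $e_m(G)=0$.

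**Theorem 3.3.**

1. *If an algorithm never uses $G^*$ and recovers every operator of order one with probability at least $1/2$, then $p\ge N$.*
2. *If a deterministic algorithm recovers every operator of order at most $m$, then $p>\frac12\sqrt{mN}$.*
3. *Let $\gamma\ge1$. Suppose that, for every $G$, an algorithm returns with probability at least $1/2$ a matrix $H$ such that $\|G-H\|\le\gamma\min_{\operatorname{order}(H')\le1}\|G-H'\|$. Then $p\ge c\gamma^{-2}\log N$.*

### 3.4 Getting a wavelet decomposition

Fix $d$ and a compactly supported orthogonal wavelet basis, with forward transform $\Psi^*$. The wavelet matrix of a convolution or of a multiplier is encoded by $O(N\log N)$ numbers, which can be computed in $O(N\log^2N)$ operations [14, Sections 5.1 and 5.2]. Applying this to the $2m$ factors of $H$, and using the orthogonality of $\Psi$, gives the following.

**Corollary 3.1.** *Under Assumption 3.1, $O(m/\varepsilon)$ queries and $O(m^3N+(m/\varepsilon)^2N\log N+mN\log^2N)$ operations yield matrices $A_i,A_i'$, each encoded by $O(N\log N)$ numbers, such that with probability at least $0.9$*

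$$\Big\|\Psi^*G\Psi-\sum_{i=1}^mA_iA_i'\Big\|_F^2\le(1+\varepsilon)\,e_m(G)^2 .$$

*Remark 3.3.* The computed filters are linear combinations of impulse responses of $G$. If they satisfy the smoothness assumption of [14], the algorithm of that paper turns the sum above into one sparse matrix. The cost of this last step depends on the smoothness constants of the filters and on the size of the multipliers, which we do not bound here.

## 4 Proof of the main result

Selecting $O(m)$ columns and then sampling $O(m/\varepsilon)$ more according to their residuals is a known strategy for a matrix that can be read entirely [8, 11]. Here $S$ cannot be read, and each column is sketched by a different matrix $\Gamma^{(y)}$. This creates two difficulties.

- Step 1 reuses one sketch for $k$ adaptive choices. Fresh sketches would cost $O(m^2)$ queries, and a union bound over the choices would cost $O(m\log N)$. Instead, we show that sketching multiplies the probability of each sequence of choices by at most $3^k$. A barrier argument then shows that exact sampling fails with probability at most $6^{-k}$.
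- The coefficients $Q^*S$ must be estimated for $O(m/\varepsilon)$ basis vectors. Estimating all of them to the required precision by regression would cost $O(m/\varepsilon^2)$ queries. We show that the truncation is sensitive only to two spectral norms of the estimation error, and that Step 3 makes both small enough.

### 4.1 Sketched residuals

The first part of the next lemma is the usual bound for sketched regression, as in [3, 15].

**Lemma 4.1.** *Let $\mathcal U$ be a fixed subspace of dimension $t\le k$, and let $\Gamma\in\mathbb R^{N\times9k}$ be standard Gaussian. We omit the argument $\mathcal U$. For every $y$:*

1. *$\mathbb E\|s_y-\hat s_y\|^2\le2\rho_y$.*
2. *Almost surely, $\hat\rho_y=0$ if and only if $\rho_y=0$. If $\rho_y>0$, then $\mathbb E(\hat\pi_y/\pi_y)^k\le3^k$ and $\mathbb E(\pi_y/\hat\pi_y)^k\le3^k$.*

*Proof.* Let $U$ be an orthonormal basis of $\mathcal U$ and let $r_y=s_y-P_{\mathcal U}s_y$. Since $\Gamma^{(y)}$ is standard Gaussian, $X=\Gamma^{(y)*}U$ is standard Gaussian and independent of $w=\Gamma^{(y)*}r_y\sim\mathcal N(0,\rho_yI)$. We have $\hat s_y=P_{\mathcal U}s_y+UX^\dagger w$. The mean of an inverse Wishart matrix gives $\mathbb E\|X^\dagger\|_F^2=t/(9k-t-1)\le1$. This proves the first claim.

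Next, $\hat\rho_y$ is the squared distance from $w$ to the range of $X$. It vanishes if $\rho_y=0$. Otherwise $\xi_y=\hat\rho_y/\rho_y$ follows a $\chi^2$ law with $\nu=9k-t\ge8k$ degrees of freedom. Hence

$$\mathbb E\,\xi_y^{2k}=\prod_{i=0}^{2k-1}(\nu+2i)\le(\nu+4k)^{2k},\qquad \mathbb E\,\xi_y^{-2k}=\prod_{i=1}^{2k}\frac1{\nu-2i}\le(\nu-4k)^{-2k}.$$

By convexity, the same bounds hold for $\bar\xi=\sum_{y:\rho_y>0}\pi_y\xi_y$, whatever the dependence between the $\xi_y$. Since $\hat\pi_y/\pi_y=\xi_y/\bar\xi$, the Cauchy-Schwarz inequality bounds both moments by $\big(\frac{\nu+4k}{\nu-4k}\big)^k\le3^k$. ∎

### 4.2 Selection of the first impulse responses

With $\pi$ in place of $\hat\pi$, Step 1 is adaptive sampling, or equivalently the randomly pivoted Cholesky algorithm applied to $S^*S$ [9]. Epperly [12] shows that $O(m\sqrt{\log m})$ steps give a constant factor in expectation. We need $O(m)$ steps and an exponentially small probability of failure. We obtain both from a barrier function, in the spirit of [6], whose diagonal weights are optimized at each step. It is used only in the analysis.

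**Lemma 4.2.** *Assume $e_m>0$. To each subspace $\mathcal U$ one can associate a number $\Phi(\mathcal U)\in[0,6Lm]$ and a set $\mathcal B(\mathcal U)\subset\Omega$ with the following properties.*

1. *If $\rho_y(\mathcal U)>0$, then $\Phi(\mathcal U+\mathbb Rs_y)\le\Phi(\mathcal U)$. If moreover $y\notin\mathcal B(\mathcal U)$, then $\Phi(\mathcal U+\mathbb Rs_y)\le\Phi(\mathcal U)-1$.*
2. *If $\rho(\mathcal U)>Le_m^2$, then $\sum_{y\in\mathcal B(\mathcal U)}\pi_y(\mathcal U)\le4/L$.*

*Proof.* Set $\lambda=e_m^2/m$ and

$$\Sigma_{\mathcal U}=S^*(I-P_{\mathcal U})S,\qquad K_{\mathcal U}=\Sigma_{\mathcal U}(\Sigma_{\mathcal U}+\lambda I)^{-1}=I-\lambda(\Sigma_{\mathcal U}+\lambda I)^{-1}.$$

The diagonal entries of $\Sigma_{\mathcal U}$ are the $\rho_y(\mathcal U)$. Let $\mu_y=K_{\{0\}}[y,y]$. Since $\Sigma_{\mathcal U}\preceq S^*S$, we have $K_{\mathcal U}[y,y]\le\mu_y$. Separating the $m$ largest eigenvalues of $S^*S$ from the others gives $\sum_y\mu_y\le m+e_m^2/\lambda=2m$.

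For $w\in[0,L]^\Omega$, put $M_{\mathcal U}(w)=K_{\mathcal U}^{1/2}\operatorname{diag}(w)K_{\mathcal U}^{1/2}$. Define

$$\Phi(\mathcal U)=\min_{w\in[0,L]^\Omega,\ M_{\mathcal U}(w)\prec I}\Big\{-\log\det\big(I-M_{\mathcal U}(w)\big)+3\sum_y\mu_y(L-w_y)\Big\}.$$

The minimum is attained, because $w=0$ is feasible and the objective tends to infinity as $\|M_{\mathcal U}(w)\|\to1$. Both terms are nonnegative, and $w=0$ gives $\Phi(\mathcal U)\le6Lm$. Fix a minimizer $w$ and let $\mathcal B(\mathcal U)=\{y:w_y=L\}$. We abbreviate $\Sigma=\Sigma_{\mathcal U}$, $K=K_{\mathcal U}$ and $M=M_{\mathcal U}(w)$.

*First claim.* Let $\mathcal U'=\mathcal U+\mathbb Rs_y$ and $a=\Sigma\delta_y$. Then $\Sigma_{\mathcal U'}=\Sigma-aa^*/\Sigma[y,y]$. We have

$$(\Sigma+\lambda I)^{-1}a=K\delta_y,\qquad \Sigma[y,y]-a^*(\Sigma+\lambda I)^{-1}a=\lambda K[y,y]>0 .$$

The Sherman-Morrison formula therefore gives

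$$K_{\mathcal U'}=K-\frac{K\delta_y\delta_y^*K}{K[y,y]}=K^{1/2}\Pi K^{1/2},$$

where $\Pi$ is the orthogonal projector onto the hyperplane orthogonal to $z=K^{1/2}\delta_y$. Consequently $M_{\mathcal U'}(w)$ has the same eigenvalues as $\Pi M\Pi$, so $w$ is feasible for $\mathcal U'$. Cramer's rule, in an orthonormal basis containing $z/\|z\|$, gives

$$\det(I-\Pi M\Pi)=\det(I-M)\,\frac{z^*(I-M)^{-1}z}{\|z\|^2}.$$

Hence

$$\Phi(\mathcal U')\le\Phi(\mathcal U)-\log\frac{z^*(I-M)^{-1}z}{\|z\|^2}.$$

The logarithm is nonnegative because $0\preceq M\prec I$. If $w_y<L$, the derivative of the objective with respect to $w_y$ is nonnegative at the minimizer. This means that $z^*(I-M)^{-1}z\ge3\mu_y\ge3\|z\|^2$, and the logarithm is then at least $\log3>1$.

*Second claim.* Let $f$ be a unit eigenvector of $\Sigma$ with eigenvalue at least $\lambda$. It is an eigenvector of $K$ with eigenvalue at least $1/2$. Thus

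$$1>f^*Mf\ge\frac L2\sum_{y\in\mathcal B(\mathcal U)}f(y)^2.$$

Since $\Sigma\preceq S^*S$, the eigenvalues of $\Sigma$ smaller than $\lambda$ sum to at most $m\lambda+e_m^2=2e_m^2$. Expanding $\Sigma$ in its eigenvectors, we obtain

$$\sum_{y\in\mathcal B(\mathcal U)}\rho_y(\mathcal U)\le\frac2L\rho(\mathcal U)+2e_m^2\le\frac4L\rho(\mathcal U).\qquad∎$$

**Lemma 4.3.** *The subspace returned by Step 1 satisfies $\rho(\mathcal U)\le Le_m^2$ with probability at least $1-2^{-k}$, and almost surely if $e_m=0$.*

*Proof.* The impulse responses span only finitely many subspaces. By Lemma 4.1, almost surely each selected response increases the dimension of $\mathcal U$, and an early stop occurs only when $\rho(\mathcal U)=0$. If $e_m=0$, then $\operatorname{rank}S\le m\le k$ and the result follows.

Assume $e_m>0$. For a sequence $\mathbf y=(y_1,\dots,y_k)$, let $\mathcal U_t=\operatorname{span}(s_{y_1},\dots,s_{y_t})$. Let $\mathcal Y$ be the set of sequences with $\dim\mathcal U_k=k$ and $\rho(\mathcal U_k)>Le_m^2$. Up to a null event, Step 1 fails only if it follows a sequence in $\mathcal Y$.

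Along such a sequence, $\rho(\mathcal U_t)>Le_m^2$ for all $t$. By the first part of Lemma 4.2, at most $6Lm=k/2$ indices $t$ satisfy $y_t\notin\mathcal B(\mathcal U_{t-1})$.

Consider exact sampling from $\pi$, and fix a set of $k/2$ times. By the second part of Lemma 4.2 and successive conditioning, the probability that $\rho(\mathcal U_{t-1})>Le_m^2$ and $y_t\in\mathcal B(\mathcal U_{t-1})$ at all these times is at most $(4/L)^{k/2}$. There are at most $2^k$ such sets, so

$$\sum_{\mathbf y\in\mathcal Y}\prod_{t=1}^k\pi_{y_t}(\mathcal U_{t-1})\le2^k(4/L)^{k/2}=6^{-k}.$$

Now fix $\mathbf y\in\mathcal Y$. Its subspaces $\mathcal U_t$ are deterministic, so Lemma 4.1 applies to each of them. By Hölder's inequality, the probability that Step 1 follows $\mathbf y$ is

$$\mathbb E\prod_{t=1}^k\hat\pi_{y_t}(\mathcal U_{t-1})\le\prod_{t=1}^k\big(\mathbb E\,\hat\pi_{y_t}(\mathcal U_{t-1})^k\big)^{1/k}\le3^k\prod_{t=1}^k\pi_{y_t}(\mathcal U_{t-1}).$$

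Summing over $\mathcal Y$ gives the bound $2^{-k}$. ∎

### 4.3 Enrichment of the subspace

The next lemma is the adaptive sampling argument of [11], with sketched probabilities.

**Lemma 4.4.** *Let $B=Q^*S$. Conditionally on the subspace $\mathcal U$ returned by Step 1,*

$$\mathbb E\|R\|_F^2\le2\rho(\mathcal U)\qquad\text{and}\qquad\mathbb E\|S-Q[B]_m\|_F^2\le e_m^2+\frac{3m}n\rho(\mathcal U).$$

*Proof.* The first bound follows from Lemma 4.1, since $\|R\|_F^2=\sum_y\|s_y-\hat s_y\|^2$. The second is immediate if $\rho(\mathcal U)=0$.

Otherwise, let $V\in\mathbb R^{N\times m}$ contain the leading right singular vectors of $S$, and let $V_y$ be its row $y$. Let $r_y=s_y-P_{\mathcal U}s_y$. With $y_1,\dots,y_n$ the locations drawn in Step 2, set

$$X=P_{\mathcal U}SV+\frac1n\sum_{j=1}^n\frac{r_{y_j}V_{y_j}}{\hat\pi_{y_j}}.$$

Given $\Gamma_2$, the terms of the sum are independent and $X$ has mean $SV$. Lemma 4.1 and Jensen's inequality give $\mathbb E(\pi_y/\hat\pi_y)\le3$. Therefore

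$$\mathbb E\|X-SV\|_F^2\le\frac{\rho(\mathcal U)}n\sum_{y:\rho_y>0}\|V_y\|^2\,\mathbb E\frac{\pi_y}{\hat\pi_y}\le\frac{3m}n\rho(\mathcal U).$$

The matrix $XV^*$ has rank at most $m$ and its columns lie in the range of $Q$. Among such matrices, $Q[B]_m$ is the closest to $S$. We conclude using $\|S-XV^*\|_F^2=e_m^2+\|X-SV\|_F^2$. ∎

### 4.4 Estimation of the coefficients

Step 3 removes a low-rank part of $R$ before using a Monte Carlo estimate, as Hutch++ [18] does for traces. The resulting error is

$$\widetilde B-B=Q^*\mathcal S\big((\tfrac1q\Gamma_4\Gamma_4^*-I)R_1\big).$$

**Lemma 4.5.** *Let $Q\in\mathbb R^{N\times a}$ and $V\in\mathbb R^{N\times b}$ be fixed matrices with orthonormal columns, where $a\le q$. Let $R_1\in\mathbb R^{N\times N}$ be fixed and let $\Gamma\in\mathbb R^{N\times q}$ be standard Gaussian. Set*

$$Z=Q^*\mathcal S\big((\tfrac1q\Gamma\Gamma^*-I)R_1\big),\qquad\theta=\|R_1\|_F+\sqrt q\,\|R_1\|.$$

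*Then*

$$\mathbb E\|ZV\|\le\frac{2\theta(\sqrt a+\sqrt b)}q\qquad\text{and}\qquad\mathbb E\|Z\|\le\frac{12\,\theta}{\sqrt q}.$$

*Proof.* We begin with the standard Gaussian decoupling. Let $\Gamma'$ be an independent copy of $\Gamma$. The matrices $\Gamma_\pm=(\Gamma\pm\Gamma')/\sqrt2$ are independent and standard Gaussian, and

$$\Gamma\Gamma^*-\Gamma'\Gamma'^*=\Gamma_+\Gamma_-^*+\Gamma_-\Gamma_+^*.$$

By Jensen's inequality, every seminorm $\varphi$ satisfies $\mathbb E\,\varphi(\Gamma\Gamma^*-qI)\le2\,\mathbb E\,\varphi(\Gamma\Gamma'^*)$. It is thus enough to prove the bounds with $Z$ replaced by $\frac2qM$, where

$$M=Q^*\mathcal S(\Gamma Y),\qquad Y=\Gamma'^*R_1 .$$

By (2.1), $\mathbb E\|Y\|\le\theta$. Also $\mathbb E\|Y\|_F\le\sqrt q\,\|R_1\|_F\le\sqrt q\,\theta$. We now condition on $Y$.

Since $\mathcal S$ is an isometry, the linear map $\Gamma\mapsto M$ has norm at most $\|Y\|$ for the Frobenius norms. So $MV$ is a centered Gaussian matrix whose covariance is at most $\|Y\|^2$ times the identity. Adding an independent centered Gaussian matrix, we can make the covariance equal to this bound. By Jensen's inequality, this does not decrease the expected norm. Hence $\mathbb E\|MV\|\le\|Y\|(\sqrt a+\sqrt b)$, and averaging over $Y$ gives the first bound.

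For a unit vector $x\in\mathbb R^a$, the entry $(M^*x)(y)=\langle\tau_yQx,\Gamma Y\delta_y\rangle$ has variance $\|Y\delta_y\|^2$. So $\mathbb E\|M^*x\|\le\|Y\|_F$. Moreover $\|M^*x\|$ is a $\|Y\|$-Lipschitz function of $\Gamma$. Take a $1/2$-net $\mathcal N$ of the unit sphere with at most $5^a$ points. Gaussian concentration gives

$$\mathbb E\|M\|\le2\,\mathbb E\max_{x\in\mathcal N}\|M^*x\|\le2\|Y\|_F+2\sqrt{2a\log5}\,\|Y\|\le2\|Y\|_F+4\sqrt q\,\|Y\|.$$

Averaging over $Y$ yields $\mathbb E\|M\|\le6\sqrt q\,\theta$, which is the second bound. ∎

### 4.5 Truncation of a perturbed matrix

The next lemma is deterministic and needs no spectral gap. Its point is that the term which is linear in the perturbation involves only a block of it, divided by the square root of the size of that block.

**Lemma 4.6.** *Let $B\in\mathbb R^{a\times N}$ with $1\le a\le N$, and let $t=\|B-[B]_m\|_F$. There exist $r\ge1$ and matrices $U\in\mathbb R^{a\times r}$, $V\in\mathbb R^{N\times r}$ with orthonormal columns, depending only on $B$ and $m$, such that for every $Z$*

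$$\|B-[B+Z]_m\|_F^2-t^2\le128\,m\|Z\|^2+40\,mt\,\frac{\|U^*ZV\|}{\sqrt r}.$$

*Proof.* Denote the left-hand side by $\Delta\ge0$. If $a\le m$, then $\Delta=\|Z\|_F^2\le m\|Z\|^2$ and any $U,V$ will do.

Assume $a>m$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $B$, and set

$$\sigma=\sigma_{m+1},\qquad\ell=\#\{i>m:\sigma_i>\sigma/2\},\qquad r=m+\ell.$$

Let $U$ and $V$ contain the first $r$ left and right singular vectors. Split the SVD as $B=[B]_m+T_1+T_2$, where $T_1$ collects the indices $m<i\le r$. Put

$$D=[B+Z]_m-[B]_m,\qquad D_1=UU^*DVV^*,\qquad D_2=D-D_1.$$

The ranks of $D$ and $D_1$ are at most $2m$, and that of $D_2$ is at most $4m$. Expanding the square gives $\Delta=\|D\|_F^2-2\langle T_1+T_2,D\rangle$.

Since $2\|T_2\|\le\sigma$, the matrix $[B]_m$ is also a best rank-$m$ approximation of $B+T_2$. Comparing it with $[B]_m+D$ gives $2\langle T_2,D\rangle\le\Delta$. Hence

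$$\|D\|_F^2\le2\Delta+2\langle T_1,D\rangle. \tag{4.1}$$

Similarly, $[B]_m$ is a best rank-$m$ approximation of $[B]_m+T_1$. The matrix $[B]_m+D_1=UU^*[B+Z]_mVV^*$ has rank at most $m$, so $\|D_1\|_F^2\ge2\langle T_1,D_1\rangle=2\langle T_1,D\rangle$. Subtracting this from (4.1), we get

$$\|D_2\|_F^2\le2\Delta. \tag{4.2}$$

By von Neumann's trace inequality, $\langle T_1,D\rangle\le\sigma\sqrt{\min(2m,\ell)}\,\|D\|_F$. With (4.1), this yields $\|D\|_F^2\le4\Delta+4\sigma^2\min(2m,\ell)$. Now $r\min(2m,\ell)\le3m\ell$ and $\ell\sigma^2\le4t^2$. Therefore

$$\|D_1\|_F\le\|D\|_F\le2\sqrt\Delta+7t\sqrt{m/r}. \tag{4.3}$$

Finally, $[B+Z]_m$ is at least as close to $B+Z$ as $[B]_m$ is, which means that $\Delta\le2\langle Z,D\rangle$. Let $\zeta=\|U^*ZV\|\le\|Z\|$. Using the rank bounds, (4.2) and (4.3),

$$\Delta\le2\sqrt{2m}\,\zeta\,\|D_1\|_F+4\sqrt m\,\|Z\|\,\|D_2\|_F\le8\sqrt{2m\Delta}\,\|Z\|+\frac{20\,mt\,\zeta}{\sqrt r}.$$

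The first term on the right is at most $\Delta/2+64m\|Z\|^2$, and the result follows. ∎

### 4.6 Gathering everything

*Proof of Theorem 3.1.* The case $G=0$ is trivial. Otherwise $Q$ has almost surely between $1$ and $n+k\le q$ columns.

*Accuracy.* Let $B=Q^*S$ and $Z=\widetilde B-B$. Take $t,r,U,V$ from Lemma 4.6 and $\theta$ from Lemma 4.5. None of $t,r,U,V,\theta$ depends on $\Gamma_4$. We have $t\le\|Q^*(S-[S]_m)\|_F\le e_m$. Consider the six events

$$\rho(\mathcal U)\le Le_m^2,\qquad\|R\|_F^2\le200\,\rho(\mathcal U),\qquad\|S-Q[B]_m\|_F^2-e_m^2\le\frac{300\,m}n\rho(\mathcal U),$$

$$\theta\le1000\,\|R\|_F,\qquad\|Z\|\le\frac{1200\,\theta}{\sqrt q},\qquad\|U^*ZV\|\le\frac{400\,\theta\sqrt r}q .$$

Each fails with probability at most $0.01$. For the first, this is Lemma 4.3. For the others, the left-hand sides are nonnegative, and we apply Markov's inequality conditionally on the earlier draws:

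- the second and third follow from Lemma 4.4;
- the fourth follows from (2.2), which gives $\mathbb E[\theta\mid R]\le10\|R\|_F$;
- the fifth and sixth follow from Lemma 4.5, applied with $Q$ and with $QU$.

On the intersection of these events, $\theta\lesssim e_m$. Lemma 4.6 then gives

$$\Delta:=\|B-[\widetilde B]_m\|_F^2-t^2\lesssim\frac{m\theta^2}q+\frac{mt\theta}q\lesssim\frac mq\,e_m^2 .$$

By Pythagoras' theorem,

$$\|G-H\|_F^2=\|S-Q[B]_m\|_F^2+\Delta\le\Big(1+\frac{Cm}n\Big)e_m^2,$$

where $C$ is universal and does not depend on $C_0$. Taking $C_0\ge C$ proves (3.2).

If $e_m=0$, then almost surely $\rho(\mathcal U)=0$, $R=0$ and $Z=0$. In this case $H=G$.

*Queries.* Steps 1, 2 and 3 make at most $10k$, $9k+n$ and $3q$ queries. The total is $O(m/\varepsilon)$.

*Operations.* For a given $u$, the vectors $\Gamma^{(y)*}u$ for all $y$ are obtained from $9k$ correlations. Steps 1 and 2 thus use $O(k^2)$ FFTs. For each $y$, we update a QR factorization and the residual of (3.1), at a cost of $O(k^2)$ per new basis vector. This takes $O(k^3N)$ operations in total.

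The operator $H_0$ has order at most $k$, so all products with $H_0$ and $H_0^*$ in Step 3 take $O(kq)$ FFTs. The matrix $\widetilde G-H_0$ is a sum of at most $2q$ known terms $fg^*$, and

$$\big(Q^*\mathcal S(fg^*)\big)[i,y]=\langle\tau_yQ[\cdot,i],f\rangle\,g(y).$$

Their contribution to $\widetilde B$ therefore takes $O(q^2)$ FFTs. The product $Q^*\mathcal S(H_0)$, the orthonormalizations, the other products of thin matrices and the final SVD cost $O(q^2N)$. The total is $O(k^3N+q^2N\log N)$, as claimed. ∎

## 5 Proof of the lower bounds

Except for the bound on deterministic algorithms, we draw $G$ at random. If a randomized algorithm succeeds with probability at least $1/2$ on every input, then some value of its random seed succeeds with probability at least $1/2$ over $G$. We may therefore assume that the algorithm is deterministic.

A lower bound of the same shape as Theorem 3.2 is known for approximation with a fixed sparsity pattern [3]. The proofs below rest on the usual formula for a Gaussian posterior.

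**Lemma 5.1.** *Let $E_1,\dots,E_h$ be $N\times N$ matrices, orthonormal for the Frobenius product, with $\sum_iE_i^*E_i\preceq\beta I$ and $\sum_iE_iE_i^*\preceq\beta I$. Let*

$$G=H_\star+W,\qquad H_\star=\sum_ix_iE_i,$$

*where $x\sim\mathcal N(0,\frac NpI)$ and $W$ is an independent standard Gaussian matrix. Given the answers to at most $p$ adaptive queries, $x$ is Gaussian, and its inverse covariance $\Lambda$ satisfies $\operatorname{tr}\Lambda\le p(h/N+\beta)$.*

*Proof.* Each query is a batch of scalar measurements $\langle M_j,G\rangle$. Orthonormalize the $M_j$ in order, discarding the redundant ones. Each $M_j$ is a function of earlier answers. So, given $x$ and the past, the new measurement has law $\mathcal N(\langle M_j,H_\star\rangle,1)$. By Bayes' formula, the posterior law of $x$ is Gaussian, with

$$\Lambda[i,i']=\frac pN\mathbf 1_{i=i'}+\langle E_i,\mathcal PE_{i'}\rangle,$$

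where $\mathcal P$ is the orthogonal projector onto the span of the $M_j$.

Let $\Pi$ and $\Pi'$ be the orthogonal projectors onto the spans of the vectors submitted to $G$ and to $G^*$. Then $\mathcal PE=E\Pi+\Pi'E(I-\Pi)$, and the two terms are orthogonal. Hence

$$\sum_i\|\mathcal PE_i\|_F^2\le\sum_i\big(\|E_i\Pi\|_F^2+\|\Pi'E_i\|_F^2\big)\le\beta(\operatorname{rank}\Pi+\operatorname{rank}\Pi')\le\beta p.\qquad∎$$

*Proof of Theorem 3.2.* Let $v_1,\dots,v_m$ be the indicators of $m$ disjoint sets of $\lfloor N/m\rfloor$ pixels, scaled to have unit norm. The $mN$ matrices

$$E_{z,i}=\tau_z\operatorname{diag}(v_i)=\mathcal S^{-1}(\delta_zv_i^*),\qquad z\in\Omega,\ 1\le i\le m,$$

are orthonormal, and their linear combinations have order at most $m$. They satisfy

$$\sum E_{z,i}^*E_{z,i}\preceq\frac N{\lfloor N/m\rfloor}I\preceq2mI,\qquad\sum E_{z,i}E_{z,i}^*=mI.$$

Draw $G$ as in Lemma 5.1. Then $\operatorname{tr}\Lambda\le3mp$, so at least $\nu=\lceil mN/2\rceil$ eigenvalues of $\Lambda$ are at most $6p/N$.

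The output $H$ is determined by the answers. Project $H-H_\star$ onto these $\nu$ eigenvectors and apply Anderson's inequality. Together with the Chernoff bound $\mathbb P(\chi^2_\nu\le s\nu)\le(3s)^{\nu/2}$ for $0<s<1$, this gives

$$\mathbb P\Big(\|H-H_\star\|_F^2\le\frac{mN^2}{3600\,p}\Big)\le\mathbb P\Big(\chi^2_\nu\le\frac\nu{300}\Big)\le0.1. \tag{5.1}$$

The matrix $\mathcal S(W)$ is standard Gaussian. By Markov's inequality, with probability at least $0.9$,

$$\|W\|_F^2\le20N^2\qquad\text{and}\qquad\|\mathcal S(W)\|\le40\sqrt N. \tag{5.2}$$

There is thus an outcome for which the algorithm succeeds, (5.2) holds, and the event in (5.1) does not occur.

For this outcome, let $D=H_\star-H$ and $m'=\max(m,\varepsilon N)$. The order of $D$ is at most $2m'$. Since $e_m(G)\le\|W\|_F$, the guarantee (3.2) gives $\|D+W\|_F^2\le(1+\varepsilon)\|W\|_F^2$. Therefore

$$\|D\|_F^2\le\varepsilon\|W\|_F^2+2\sqrt{2m'}\,\|\mathcal S(W)\|\,\|D\|_F,$$

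and so

$$\|D\|_F^2\le2\varepsilon\|W\|_F^2+8m'\|\mathcal S(W)\|^2\lesssim\varepsilon N^2+mN.$$

Comparing with (5.1), we obtain $p\gtrsim mN/(\varepsilon N+m)\ge\frac12\min(m/\varepsilon,N)$. ∎

*Proof of Theorem 3.3.*

1. Let $G=\mathbf 1v^*$, where $\mathbf 1$ is the constant function and $v$ is standard Gaussian. Then $\mathcal S(G)=G$, so $G$ has order one. A product $Gf$ reveals only $\langle v,f\rangle$. After fewer than $N$ such products, the conditional law of $v$ has no atom, and exact recovery has probability zero.

2. Let $\ell$ be a power of two with $\frac12\sqrt{N/m}<\ell\le\sqrt{N/m}$, and let $\Omega_0$ be a subgroup of $\Omega$ with $\ell$ elements. It has $N/\ell\ge m\ell$ cosets. Suppose that $p\le\frac12\sqrt{mN}$, so that $p<m\ell$, and run the algorithm on $G=0$.

   By counting dimensions, there is a nonzero $\Omega_0$-periodic function $u$ orthogonal to all vectors submitted to $G^*$. There is also a nonzero $v$, supported on $m$ cosets, orthogonal to all vectors submitted to $G$. The operator $uv^*$ gives the same answers as $0$. Its impulse responses are $v(y)\tau_{-y}u$, and $\tau_{-y}u$ depends only on the coset of $y$. So its order is at most $m$, and the algorithm fails on $0$ or on $uv^*$.

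3. Apply Lemma 5.1 with $E_y=\delta_y\delta_y^*$ and $\beta=1$. Then $H_\star=\operatorname{diag}(x)$ has order one, and $\operatorname{tr}\Lambda\le2p$. At least $N/2$ indices $y$ satisfy $\Lambda[y,y]\le4p/N$. For these indices, the posterior variance of $x_y$, given any set of other coordinates, is at least $1/\Lambda[y,y]\ge N/(4p)$.

   With probability at least $0.4$, the algorithm succeeds and $\|W\|\le20\sqrt N$. In that case, for all $y$,
   $$|H[y,y]-x_y|\le\|H-H_\star\|\le(1+\gamma)\|W\|\le40\gamma\sqrt N.$$
   Let $g\sim\mathcal N(0,1)$. Conditioning successively on the indices above gives
   $$0.4\le\mathbb P\big(|g|\le80\gamma\sqrt p\big)^{N/2}\le\exp\Big(-\frac N2\,\mathbb P\big(|g|>80\gamma\sqrt p\big)\Big).$$
   Since $\mathbb P(|g|>s)\ge\exp(-Cs^2)$ for $s\ge1$, we conclude that $\log N\lesssim\gamma^2p$. ∎
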